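# Holes in the Eigenvalue Domains of Sums of Free Unitary Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the large-$N$ limit the eigenvalues of a sum of two or more CUE matrices fill a disc, and those of CUE plus $p$ times GUE fill a domain whose hole closes at $p=1$. We determine how far this absence of holes extends to free unitaries with arbitrary spectral laws, the domain being the support of the Brown measure. For a weighted sum of free unitaries of trace zero, with an optional GUE term, we find an explicit number $\Xi$ depending only on the coefficients. If $\Xi>1$, the domain is connected and has no hole, whatever the laws. If $\Xi<1$, explicit laws produce a hole. In particular, an unweighted sum of five or more free unitaries of trace zero never has a hole, while a sum of four can have one. For one such unitary plus GUE the threshold is $p=\sqrt2$. For $M\ge2$ identically distributed free unitaries of trace $m$, with $|m|<1$, the threshold is $|m|=1-2/M$. Models exactly at a threshold are not treated.

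## I. Introduction

### A. Preface

Görlich and Jarosz [1] applied the quaternion technique of Jarosz and Nowak [2] to sums of free unitary matrices. The sum of $M\ge2$ CUE matrices fills the disc of radius $\sqrt M$. For CUE plus $p$ times GUE they found an ellipse with a circular hole, which disappears at $p=1$ in a topological phase transition. They proposed sums of identically distributed unitaries with a general law as the next problem.

Most exact results on such sums need a special summand. The disc law follows from the theory of $R$-diagonal elements [3], and the eigenvalue distributions converge to it [4]. The Brown measure is also known when one summand is Haar unitary [5], $R$-diagonal [6] or elliptic [7]. Jarosz [8] solved weighted CUE sums, which have a hole exactly when one squared weight exceeds the sum of the others. He also derived the large-$M$ limit, with its first correction, for identically distributed unitaries of trace zero. For sums of free unitary Brownian motions, Demni and Hamdi [9] obtained a Jordan domain containing the support.

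For general summands there is Lehner's sufficient condition for invertibility [10], a rigorous form of the quaternion algorithm [11], and a list of candidate boundary equations [12]. The support is known to equal the spectrum for polynomials in semicircular elements [13]. To our knowledge, none of these works decides when a sum of general unitaries can have a hole.

We answer this question uniformly over the laws of the summands. Consider
$$X=w_1U_1+\dots+w_MU_M+pH,\qquad w_1\ge\dots\ge w_M>0,\quad p\ge0. \tag{1}$$
Here the $U_i$ are unitary and $H$ is standard semicircular (the large-$N$ GUE). They are $*$-free in a von Neumann algebra with a faithful normal tracial state $\tau$. We call $\tau(U_i)$ the *drift* of $U_i$. The *eigenvalue domain* $K$ is the support of the Brown measure of $X$, and a *hole* is a bounded component of $\mathbb C\setminus K$.

The Brown measure is what the regularized Green's function of [1] computes when $N\to\infty$ is taken before $\epsilon\to0$. All our statements concern this object. We do not study the convergence of finite-$N$ eigenvalue distributions.

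**Theorem 1.** *Let $M\ge1$ and*
$$\Xi=\sum_{i=2}^M\left(1-\frac{w_1}{\sqrt{w_1^2+w_i^2}}\right)+\frac{p^2}{2w_1^2}.$$

*(a) If $\Xi>1$, then for all zero-drift laws of $U_1,\dots,U_M$ the domain $K$ is connected, has no hole, and equals the spectrum of $X$.*

*(b) If $\Xi<1$, there are zero-drift laws for which both $K$ and the spectrum have a hole.*

For equal weights and $p=0$ we have $\Xi=(M-1)(1-1/\sqrt2)$, which equals $1$ at $M=3+\sqrt2$. Hence **every sum of $M$ free zero-drift unitaries is free of holes if and only if $M\ge5$.** For $U+pH$ with zero drift, a hole is possible at every $p<\sqrt2$ and at no $p>\sqrt2$.

The second theorem concerns the additive diffusion proposed in [1], with drift allowed.

**Theorem 2.** *Let $X=U_1+\dots+U_M$, $M\ge2$, with free identically distributed unitaries of drift $m$.*

*(a) If $|m|<1-2/M$, then $K$ is connected, has no hole, and equals the spectrum of $X$.*

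*(b) If $1-2/M<|m|<1$, there is a law of drift $m$ for which both $K$ and the spectrum have a hole.*

In both parts (a) we also obtain the borderline and the Brown measure in parametric form.

The rest of Sec. I lists the known results that we use. Sec. II gives a criterion for the absence of holes and a family of test laws. Secs. III and IV prove the two theorems, and Sec. V lists what remains open.

### B. Summary of Known Tools

**Brown measure** [14, 15]. For $\epsilon>0$ let
$$G_\epsilon(z)=\tau\left[(z-X)^*\big((z-X)(z-X)^*+\epsilon^2\big)^{-1}\right],\qquad \rho_\epsilon=\frac1\pi\partial_{\bar z}G_\epsilon .$$
The functions $\rho_\epsilon$ are nonnegative. As $\epsilon\to0$ they converge as distributions to a probability measure $\mu_X$, whose support $K$ lies in the spectrum. The function $G(z)=\int(z-\zeta)^{-1}d\mu_X(\zeta)$ is holomorphic off $K$ and equals $\tau[(z-X)^{-1}]$ off the spectrum.

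**Quaternions.** Identify $c\in\mathbb C$ with $\mathrm{diag}(c,\bar c)$, and put $\mathbf j=\begin{pmatrix}0&i\\ i&0\end{pmatrix}$. We work in the Euclidean three-space
$$V=\{c+d\mathbf j:\ c\in\mathbb C,\ d\in\mathbb R\},\qquad \mathrm{ht}(c+d\mathbf j)=d,$$
with upper half $V_+=\{d>0\}$. The quaternion norm is multiplicative, and $(c+d\mathbf j)^{-1}=(\bar c-d\mathbf j)/(|c|^2+d^2)$. The quaternion Green's function is
$$\mathcal G_X(Q)=(\mathrm{id}\otimes\tau)\big[(Q-\mathrm{diag}(X,X^*))^{-1}\big].$$
It maps $V_+$ real-analytically to $V$, and the complex part of $\mathcal G_X(z+\epsilon\mathbf j)$ is $G_\epsilon(z)$.

**Addition law** [16, 15]. For large quaternions $Q$ and small quaternions $g\neq0$, the relation $\mathcal G_X(Q)=g$ is equivalent to $Q=g^{-1}+\mathcal R_X(g)$, where $\mathcal R_X$ is analytic near $0$. The function $\mathcal R$ is additive over free summands, and $\mathcal R_{pH}(g)=p^2g$.

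**Invertibility.** The following criterion is essentially Lehner's [10]. We derive it from [3, Prop. 4.1]: if $x,y$ are $*$-free and of trace zero, then $xy$ has spectral radius $\|x\|_2\|y\|_2$.

**Lemma 1.** *Let $X_1,\dots,X_n$ be $*$-free with sum $X$, and let $g\in\mathbb C\setminus\{0\}$. Suppose that each $\omega_i-X_i$ is invertible, with $\tau[(\omega_i-X_i)^{-1}]=g$. Put*
$$q_i=1-|g|^2/\|(\omega_i-X_i)^{-1}\|_2^2 .$$
*If $\sum q_i<1$, then $z=1/g+\sum(\omega_i-1/g)$ is outside the spectrum of $X$, and $G(z)=g$.*

*Proof.* For $n=2$ write the two resolvents as $g(1+x)$ and $g(1+y)$. Then $x,y$ have trace zero, $\|x\|_2^2=q_1/(1-q_1)$, $\|y\|_2^2=q_2/(1-q_2)$, and
$$(1+x)(z-X)(1+y)=(1-xy)/g .$$
Since $\|x\|_2\|y\|_2<1$, we get $(z-X)^{-1}=g(1+y)\sum_{k\ge0}(xy)^k(1+x)$. This is $g$ times the sum of all alternating words in $x,y$. By freeness these words are orthogonal, and their norms are the products of the norms of their letters. So the resolvent has trace $g$ and squared $2$-norm $|g|^2/(1-q_1-q_2)$. The numbers $q_i$ therefore add, and induction completes the proof. ∎

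For the summand $pH$ and $p|g|<1$ we take $\omega_0=1/g+p^2g$. In orthonormal Chebyshev polynomials the resolvent has coefficients $g(pg)^k$, so $q_0=p^2|g|^2$.

## II. Quaternion Formalism for Arbitrary Unitary Summands

### A. Quaternion Green's Function of One Summand

Let $u$ be a classical random variable with the spectral law of $wU$, where $U$ has drift $m$. Write $\langle\cdot\rangle$ for the average over $u$. For $\Omega\in V$ with $|\Omega|>w$, put
$$r=(\Omega-u)^{-1},\qquad g=\langle r\rangle=\mathcal G_{wU}(\Omega).$$
The real part of $\Omega r=(1-u\Omega^{-1})^{-1}$ exceeds $1/2$, so $g\ne0$. Define
$$F=g^{-1},\qquad R=\Omega-F,\qquad \kappa=\frac{\langle|r-g|^2\rangle}{|g|^2},\qquad q=\frac{\kappa}{1+\kappa}.$$
For complex $\Omega$ this is the $q$ of Lemma 1.

**Lemma 2.** *With primes referring to a second point $\Omega'$,*
$$\mathrm{ht}\,R=-q\,\mathrm{ht}\,F, \tag{2}$$
$$q|\Omega|^2+(1-q)|R|^2=w^2, \tag{3}$$
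$$|R-R'|\le\sqrt{\kappa\kappa'}\,|\Omega-\Omega'|, \tag{4}$$
$$\kappa\ge\frac{w^2(1-|m|^2)}{(|\Omega|+w|m|)^2}. \tag{5}$$

*Proof.* We have $\langle|r|^2\rangle=(1+\kappa)|g|^2$ and $\mathrm{ht}\,r=-|r|^2\,\mathrm{ht}\,\Omega$. Hence $\mathrm{ht}\,F=(1+\kappa)\,\mathrm{ht}\,\Omega$, which is (2).

Next, $ur=\Omega r-1=Rg+\Omega(r-g)$. Averaging the squared norm gives (3).

Averaging $r'-r=r(\Omega-\Omega')r'$, and multiplying by $F$ on the left and $F'$ on the right, gives
$$R-R'=-F\,\big\langle(r-g)(\Omega-\Omega')(r'-g')\big\rangle\,F'.$$
As in the familiar scalar argument, (4) follows by Cauchy–Schwarz.

For (5) take $w=1$ and $v=u-m$, so that $\bar vu=1-|m|^2-\bar mv$. The identity $\langle\bar v(\Omega-u)r\rangle=0$ becomes
$$(1-|m|^2)\,g=\langle\bar v\,\Omega\,(r-g)\rangle+\bar m\langle v(r-g)\rangle .$$
Since $\langle|v|^2\rangle=1-|m|^2$, Cauchy–Schwarz gives (5). ∎

By (3), $|R|\le w<|\Omega|$. Let $J=\partial R/\partial\Omega$, a real $3\times3$ matrix. Differentiating (3) and using (4), we obtain
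$$L\,\nabla_\Omega q=-2q\,\Omega-2(1-q)J^{T}R,\qquad L=|\Omega|^2-|R|^2>0,\qquad \|J\|\le\kappa. \tag{6}$$

### B. Quaternion Blue's Function of the Sum

By (4), $|F-F'|\ge(1-\sqrt{\kappa\kappa'})|\Omega-\Omega'|$. Near infinity use the coordinate $\xi=\Omega^{-1}$, in which $r=\xi(1-u\xi)^{-1}$. Both $g$ and $\kappa$ are analytic at $\xi=0$, with
$$g=\xi+O(|\xi|^2),\qquad \kappa=w^2(1-|m|^2)|\xi|^2+O(|\xi|^3).$$
Therefore $\Omega\mapsto g$ is a real-analytic diffeomorphism from
$$\{|\Omega|>w,\ \kappa<1\}\cup\{\infty\}$$
onto an open neighbourhood of $0$ in $V$. It commutes with reflection in the plane $\mathbb C$, and is holomorphic on that plane. We call its inverse the *principal branch*. On this branch $q<1/2$.

For the model (1), let $\mathcal V$ be the intersection of these $M$ neighbourhoods. For $g=a-b\mathbf j\in\mathcal V$ set $q_0=p^2|g|^2$ and
$$\Sigma(g)=\sum_{i=0}^Mq_i(g),\qquad \mathcal B(g)=g^{-1}+p^2g+\sum_{i=1}^MR_i(g)=z(g)+\epsilon(g)\mathbf j ,$$
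where $\mathcal B$ is defined for $g\neq0$. The function $\Sigma$ is even in $b$, and $|\mathcal B(g)|\to\infty$ as $g\to0$. By (2),
$$\epsilon(g)=(1-\Sigma(g))\,b/|g|^2. \tag{7}$$
The equation $\epsilon=0$ thus has the holomorphic solutions $b=0$ and the non-holomorphic solutions $\Sigma=1$. Within $\mathcal V$ define
$$E=\{\Sigma\le1\},\qquad D=\{\Sigma<1,\ b=0\},\qquad S=\{\Sigma=1,\ b>0\}.$$

### C. Criterion for the Absence of Holes

**Proposition 3.** *Let $X$ be as in (1) and not a scalar. Suppose that $E$ is compact and that $\Sigma$ has no critical point in $E\setminus\{0\}$. Then:*

*(i) $K=z(\bar S)$ is connected and equals the spectrum of $X$.*

*(ii) $D$ is a Jordan domain, which $z$ maps conformally onto $(\mathbb C\cup\{\infty\})\setminus K$. In particular $K$ has no hole, and its borderline is $z(\partial D)$.*

*(iii) $\mu_X$ is the image under $z$ of the form $\eta=(2\pi i)^{-1}da\wedge dz$ on $S$, suitably oriented.*

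Brown measures of other models have been described as image measures in [7, 17].

*Proof. Step 1: topology.* The function $\Sigma$ is positive away from $0$, by (5), and has a nondegenerate minimum at $0$. Since $E$ is compact, a low level set of $\Sigma$ is a small sphere meeting each ray from $0$ once. The flow of $\nabla\Sigma/|\nabla\Sigma|^2$ identifies $E\setminus\{0\}$ with the product of this sphere and $(0,1]$. It preserves the sign of $b$, because $\Sigma$ is even in $b$.

Hence $D$ is a Jordan domain, $S$ is a connected real-analytic surface, and $E_+=\{\Sigma<1,\ b>0\}$ is connected. Also $\bar S=\{\Sigma=1,\ b\ge0\}$, and this surface meets the plane orthogonally.

*Step 2: the principal branch gives all solutions.* By (7), $\mathcal B$ maps $E_+$ into $V_+$. The addition law gives $\mathcal G_X(\mathcal B(g))=g$ near $0$, and analytic continuation extends this to $E_+$. So $\mathcal B$ is an injective local diffeomorphism there.

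When $g$ approaches the boundary of $E_+$, either $\epsilon\to0$ or $|\mathcal B|\to\infty$. The image is therefore closed as well as open in $V_+$, and $\mathcal B:E_+\to V_+$ is a diffeomorphism. Fix $z$, let $\epsilon\to0$, and take a limit point of the preimages. By (7) we obtain
$$\mathbb C=z(\bar S)\cup z(D\setminus\{0\}). \tag{8}$$

*Step 3: the Brown measure.* Use $z=x+iy$ and $\epsilon$ as oriented coordinates on $E_+$. Then $a=G_\epsilon(z)$, so
$$\eta\wedge d\epsilon=\rho_\epsilon\,dx\wedge dy\wedge d\epsilon\ge0 .$$
The form $\eta\wedge d\epsilon$ is analytic on $\mathcal V\setminus\{0\}$, so it is also nonnegative at the points of $S$. There $\epsilon=0$ and $d\epsilon=-b|g|^{-2}d\Sigma\ne0$. Hence $\eta|_S\ge0$ when $S$ is oriented like the nearby level sets of $\epsilon$. On $D\setminus\{0\}$ the restriction of $\eta$ vanishes, because $z$ is holomorphic in $a$.

Take $\varphi\in C_c^\infty(\mathbb C)$ and apply Stokes' theorem to $\varphi(z)\eta$ on $\{g\in E\setminus\{0\}:b\ge0,\ \epsilon\le\delta\}$. The form has compact support in this region, since $|\mathcal B|\to\infty$ at $0$. We get
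$$\int\varphi\rho_\delta\,d^2z-\int_S\varphi(z)\,\eta=\int_{E_+\cap\{\epsilon<\delta\}}d\big(\varphi(z)\eta\big).$$
The right side tends to $0$ with $\delta$ by dominated convergence. This proves (iii).

*Step 4: the support.* The form $\eta|_S$ is nonnegative and real-analytic, and has total mass $1$. As $S$ is connected, its zero set is nowhere dense. Thus $K=z(\bar S)$.

For $g\in D\setminus\{0\}$, Lemma 1 shows that $z(g)$ is outside the spectrum and that $G(z(g))=g$. In particular $z$ is injective on $D$. Together with (8),
$$z(\bar S)=K\subset\operatorname{spec}X\subset\mathbb C\setminus z(D\setminus\{0\})\subset z(\bar S).$$
All these sets are therefore equal, which proves (i) and (ii). ∎

### D. Example: A Two-Parameter Unitary Law

All our counterexamples use the following laws. For $0\le m<1$ and $0<\lambda<1$, the function $f(\zeta)=(m-\lambda\zeta)/(1-m\lambda\zeta)$ has modulus less than $1$ on the closed unit disc. By Herglotz's theorem there is a probability measure $\nu_{m,\lambda}$ on the circle with
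$$\int\frac{d\nu_{m,\lambda}(u)}{1-\zeta u}=\frac1{1-\zeta f(\zeta)},\qquad|\zeta|<1.$$
It has drift $m$, real moments and a positive analytic density.

Its complex Green's function is $g=1/(\omega-R)$, where $R=f(1/\omega)$ for $|\omega|>1$ and $R=1/f(\omega)$ for $|\omega|<1$. The second formula follows from $(\omega-u)^{-1}=\omega^{-1}[1-(1-\omega\bar u)^{-1}]$. In both cases
$$\omega(R-m)=\ell\,(mR-1),\qquad \ell=\begin{cases}\lambda,&|\omega|>1,\\ 1/\lambda,&|\omega|<1.\end{cases} \tag{9}$$
The change of $\ell$ across the circle will detect the holes.

At the inner point $\omega=-s$, $0<s<1$, we have
$$R=\frac{1+m\lambda s}{m+\lambda s},\qquad g=-\frac1{s+R},\qquad q=\frac{R^2-1}{R^2-s^2}. \tag{10}$$
The last formula is (3), whose proof needs only that $r$ is bounded and $g\ne0$. Consequently
$$\lim_{s\to1}\lim_{\lambda\to1}q=\lim_{s\to1}\frac{1-m^2}{1+2ms+s^2}=\frac{1-m}2. \tag{11}$$

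## III. Zero-Drift Unitaries Plus GUE Model

### A. Introduction

We now prove Theorem 1. Rescale so that $w_1=1$, and put
$$\psi(t)=\frac12\left(1-\frac1{\sqrt{1+4t}}\right),\qquad\text{so that}\qquad \frac\Xi2=\frac{p^2}4+\sum_{i\ge2}\psi\Big(\frac{w_i^2}4\Big).$$

The threshold arises as follows. A principal branch ends when some $q_k$ reaches $1/2$, and we shall see that this requires $|g|\ge1/2$. The other summands then contribute at least $\Xi/2$ to $\Sigma$. So for $\Xi>1$ the set $E$ stays inside all the principal branches. The harder task is to exclude critical points of $\Sigma$, since the individual $q_i$ need not be monotone along rays.

### B. Estimates for One Summand

Fix $g\in\mathcal V\setminus\{0\}$, and let $F=g^{-1}$ and $e=F/|F|$. For a vector $v$ write $v_\parallel=v\cdot e$ and $v_\perp=v-v_\parallel e$. For one zero-drift summand, with its index omitted, define
$$\theta=1-2q\in(0,1),\qquad t=w^2|g|^2,\qquad P=\frac{R+qF}{|F|},\qquad A=P+\theta e,\qquad n=-|F|\nabla_Fq .$$
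We shall also use the strictly increasing function
$$\gamma(\theta)=\frac1{3\sqrt3}\left(\frac{8\theta}{1-\theta^2}-\frac1\theta\right)=\frac{9\theta^2-1}{3\sqrt3\,\theta(1-\theta^2)} .$$

**Lemma 4.** *We have*
$$4t=4|P|^2+1-\theta^2,\qquad 2\theta|P|^2\le(1-\theta^2)P_\parallel,\qquad q\ge\psi(t). \tag{12}$$
*Moreover:*

*(a) $n\cdot A\ge(1-\theta^2)/4$.*

*(b) $n_\parallel>0$ if $t<1/4$, or if $\theta>1/3$, or if $n_\perp=0$.*

*(c) $n_\parallel\ge\gamma(\theta)|n_\perp|$.*

*(d) If $\theta\ge1/2$, then $|n_\perp|^2\le\frac{18}5\,q\,n_\parallel$.*

*Proof.* Choose units in which $|F|=1$ at the given point. Then $\Omega=P+(1-q)e$ and $R=P-qe$, and (3) becomes the first relation in (12).

For zero drift, (5) reads $\kappa|\Omega|^2\ge w^2$. Together with (3) this gives $|R|^2\le\kappa w^2\le\kappa^2|\Omega|^2$. Thus $(1-q)|R|\le q|\Omega|$, and squaring yields the second relation. That relation implies $|P|\le(1-\theta^2)/(2\theta)$. Hence $4t\le\theta^{-2}-1$, which is the third.

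(a) Since $dF=(1-J)\,d\Omega$, equation (6) reads
$$Ln-2q\Omega=J^T\big(Ln+2(1-q)R\big).$$
Therefore $(1-q)|Ln-2q\Omega|\le q|Ln+2(1-q)R|$. Square this and divide by $L$. Using $A=(1-q)\Omega+qR$ and $|A|^2-|P|^2=\theta L>0$, we get
$$(|A|^2-|P|^2)\,|n|^2-4q(1-q)\,n\cdot A+4q^2(1-q)^2\le0 .$$
So $n\cdot A\ge q(1-q)$, which is (a). In particular $n\ne0$. Dividing the inequality by $|n|^2$ gives
$$|y-A|\le|P|,\qquad\text{where}\quad y=2q(1-q)\frac{n}{|n|^2}. \tag{13}$$
The vectors $y$ and $n$ have the same direction.

(b) If $t<1/4$, then $2|P|<\theta$ by (12), so $y_\parallel\ge\theta-2|P|>0$.

In general put $x=y-\theta e$ and $h=(1-\theta^2)/(4\theta)$. By (13), $|x|^2\le2x\cdot P$, and by (12), $|P-he|\le h$. If $x\neq0$ and $\phi$ is its angle with $e$, it follows that
$$|x|\le2h(1+\cos\phi). \tag{14}$$
Since $\cos\phi\,(1+\cos\phi)\ge-1/4$,
$$y_\parallel\ge\theta-\frac h2=\frac{9\theta^2-1}{8\theta}. \tag{15}$$
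This is positive for $\theta>1/3$. If $y_\perp=0$, then (14) forces $x=0$ or $\phi=0$, so $y_\parallel\ge\theta>0$.

(c) By (b) we may assume $y_\perp\ne0$. With $T=\tan(\phi/2)$, (14) gives
$$\frac{y_\parallel}{|y_\perp|}=\frac\theta{|x|\sin\phi}+\cot\phi\ \ge\ \frac{\theta^2T^4+(3\theta^2-1)T^2+1}{2T(1-\theta^2)} .$$
In terms of $\sigma=\sqrt3\,\theta T$, the right side equals
$$\gamma(\theta)+\frac{(\sigma-1)^2}{2T(1-\theta^2)}\left(1+\frac{\sigma(\sigma+2)}{9\theta^2}\right)\ \ge\ \gamma(\theta).$$

(d) Since $\gamma(1/2)=10/(9\sqrt3)>1/\sqrt3$, part (c) gives $|y_\perp|^2\le\frac34|y|^2$. Also $n=q(1+\theta)y/|y|^2$. By (15),
$$\frac{|n_\perp|^2}{n_\parallel}=q(1+\theta)\frac{|y_\perp|^2}{|y|^2\,y_\parallel}\le\frac34\,q\,\frac{8\theta(1+\theta)}{9\theta^2-1}.$$
The last fraction decreases in $\theta$ and equals $24/5$ at $\theta=1/2$. ∎

### C. Solution above the Threshold

Assume $\Xi>1$. We check the two hypotheses of Proposition 3. Sums over $i\ne k$ include the GUE index $i=0$.

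**Compactness.** Let $g\in E\setminus\{0\}$ and $k\ge1$. By (12) and the ordering of the weights,
$$\theta_k^2\ge1-4|g|^2,\qquad \frac{1+\theta_k}2\ge\sum_{i\ne k}q_i\ge p^2|g|^2+\sum_{i\ge2}\psi(w_i^2|g|^2).$$
The last expression is continuous and increasing in $|g|$, and equals $\Xi/2>1/2$ at $|g|=1/2$. It therefore exceeds $1/2$ already at some $r_0<1/2$. The first inequality bounds $\theta_k$ away from $0$ for $|g|\le r_0$, and the second does so for $|g|\ge r_0$.

Hence $\kappa_k\le\kappa_*$ on $E$ for a constant $\kappa_*<1$. By (5), the set $\{|\Omega|>w_k,\ \kappa_k\le\kappa_*\}\cup\{\infty\}$ lies in $|\Omega|\ge w_k/\sqrt{\kappa_*}$, so it is compact. The intersection of the images of these $M$ sets is a compact subset of $\mathcal V$, and $E$ is closed in it.

**Absence of critical points.** Fix $g\in E\setminus\{0\}$. The GUE term contributes $n_0=-|F|\nabla_Fq_0=2q_0e$. We must show that
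$$n_0+n_1+\dots+n_M\ne0. \tag{16}$$
If $|g|<1/2$, then all $t_i<1/4$, and (16) follows from Lemma 4(b).

Let $|g|\ge1/2$, and put $\Lambda=\psi(|g|^2)/\psi(1/4)\ge1$. With $\beta=(1+4t)^{-1/2}$ one has $t\psi'(t)/\psi(t)=\beta(1+\beta)/2$. This is at most $1$ and decreases in $t$. Therefore
$$q_i\ge\psi(w_i^2|g|^2)\ge\Lambda\psi(w_i^2/4),\qquad q_0\ge\Lambda p^2/4 .$$
Let $k\ge1$ be an index with the smallest $\theta_k$. Summing these bounds over $i\ne k$, and using $\Sigma\le1$, gives
$$1+\theta_k\ge\Lambda\Xi>\Lambda. \tag{17}$$
For any other unitary index $l$, summing over $i\ne k,l$ gives
$$\theta_k+\theta_l\ge\Xi-2\psi(1/4)>\frac1{\sqrt2}>\frac7{10}. \tag{18}$$
There are three cases.

*Case 1: $\theta_k>1/3$.* Lemma 4(b) applies to every unitary summand, and (16) follows.

*Case 2: $1/5\le\theta_k\le1/3$.* For $\alpha,\alpha'\in(0,1)$,
$$\gamma(\alpha)+\gamma(\alpha')=\frac{(\alpha+\alpha')\big[(\alpha+\alpha')^2-(1-3\alpha\alpha')^2\big]}{3\sqrt3\,\alpha\alpha'(1-\alpha^2)(1-\alpha'^2)} .$$
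Take $\alpha=\theta_k$ and $\alpha'=7/10-\theta_k$. Then $0<1-3\alpha\alpha'\le7/10$, so the expression is nonnegative. By (18) there is a number $\gamma_*>-\gamma(\theta_k)\ge0$ such that $\gamma(\theta_l)\ge\gamma_*$ for all unitary indices $l\ne k$.

By Lemma 4(c), the vector $n'=\sum_{i\ne k}n_i$ satisfies $n'_\parallel\ge\gamma_*|n'_\perp|$. Suppose that $n_k=-n'$. Then
$$0=(n_k)_\parallel+n'_\parallel\ge\big(\gamma(\theta_k)+\gamma_*\big)\,|(n_k)_\perp| ,$$
so $(n_k)_\perp=0$. Lemma 4(b) now gives $(n_k)_\parallel>0$, which contradicts $n'_\parallel\ge0$.

*Case 3: $\theta_k<1/5$.* Write $\theta,P,A$ for $\theta_k,P_k,A_k$. We show that the sum in (16) has positive scalar product with $A$.

By (17), $\psi(t_k)\le\psi(|g|^2)\le(1+\theta)\psi(1/4)$. Solving for $t_k$ and using (12),
$$4|P|^2\le\frac2{\big(1-(\sqrt2-1)\theta\big)^2}-2+\theta^2 .$$
The right side is convex in $\theta$ and vanishes at $0$. Since $(\sqrt2-1)/5<1/12$, its value at $1/5$ is less than $\frac{46}{121}+\frac1{25}<\frac{32}{75}$. Hence $|P|^2\le\frac8{15}\theta$.

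By (12), $A_\parallel\ge\theta(1+2|P|^2)$, and clearly $|A_\perp|\le|P|$. Thus
$$\frac{|A_\perp|^2}{A_\parallel}\le\frac{|P|^2}{\theta(1+2|P|^2)}\le\frac8{15(1+\theta)} .$$
By (18), every other unitary summand has $\theta_i>1/2$. Completing the square and applying Lemma 4(d),
$$n_i\cdot A\ \ge\ (n_i)_\parallel A_\parallel-|(n_i)_\perp||A_\perp|\ \ge\ -\frac{|(n_i)_\perp|^2\,|A_\perp|^2}{4\,(n_i)_\parallel\,A_\parallel}\ \ge\ -\frac{12\,q_i}{25(1+\theta)} .$$
Also $n_0\cdot A\ge0$ and $\sum_{i\ne k}q_i\le(1+\theta)/2$. With Lemma 4(a) we conclude that
$$\sum_{i=0}^Mn_i\cdot A\ \ge\ \frac{1-\theta^2}4-\frac6{25}\ >\ 0 .$$

This proves (16) in all cases, and Proposition 3 gives Theorem 1(a). ∎

As a check, take one CUE summand and $p>\sqrt2$. On the plane $R_1=0$ and $\Sigma=(1+p^2)|g|^2$. The borderline is the image of the circle $|g|=(1+p^2)^{-1/2}$ under $1/g+p^2g$, which is the ellipse found in [1].

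### D. Counterexample below the Threshold

Assume $\Xi<1$. Let $U_1$ have the law $\nu_{0,\lambda}$, and let $U_2,\dots,U_M$ take the values $\pm1$ with equal probability. For real $g\ne0$ and $i\ge2$, the data in Lemma 1 are
$$\omega_i=\frac{1+\sqrt{1+4w_i^2g^2}}{2g},\qquad q_i=\frac{w_i^2}{\omega_i^2+w_i^2}=\psi(w_i^2g^2).$$
For $U_1$ take the inner point $\omega_1=-s$. By (10),
$$g=g(s)=-\frac{\lambda s}{1+\lambda s^2}\in\Big(-\frac{\sqrt\lambda}2,\,0\Big).$$
As $|g|<1/2$, the sum of all the $q_i$ is at most $q_1+\Xi/2$. By (11) we can fix $\lambda$ and an open interval of values of $s$ on which this is less than $1$. Lemma 1 then gives a connected set of points $z(s)$ outside the spectrum, with $G(z(s))=g(s)$.

We claim that these points are not in the unbounded component $O$ of $\mathbb C\setminus K$. For $m=0$, (9) says that $(2gR_1+1)^2=1-4\ell g^2$. So each pair $(z,g)$ that Lemma 1 provides from a real $\omega_1$ satisfies
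$$\Phi(z,g):=2zg+M-2-2p^2g^2=\pm\sqrt{1-4\ell g^2}+\sum_{i\ge2}\sqrt{1+4w_i^2g^2}. \tag{19}$$
Consider the product over all choices of signs
$$\Pi(z,g)=\prod_{\pm}\Big(\Phi(z,g)\pm\sqrt{1-4\lambda g^2}\pm\sqrt{1+4w_2^2g^2}\pm\dots\pm\sqrt{1+4w_M^2g^2}\Big).$$
It is a polynomial in $z$ and $g$. Lemma 1 also applies to all large real $\omega_1$, where $\ell=\lambda$. Hence $\Pi(z,G(z))=0$ on a real half-line, and therefore throughout $O$.

Suppose that the points $z(s)$ lie in $O$. They satisfy (19) with $\ell=1/\lambda$, and $g(s)$ runs over an interval. One factor of $\Pi$ must vanish identically along them, so
$$\sqrt{1-4g^2/\lambda}=\pm\sqrt{1-4\lambda g^2}+\sum_{i\ge2}c_i\sqrt{1+4w_i^2g^2}$$
with constants $c_i$. By analyticity this holds for all real $g$ with $|g|<\sqrt\lambda/2$. At the endpoints the derivative of the left side is unbounded, while the right side is smooth. This is a contradiction.

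The points $z(s)$ therefore lie in a hole of $K$. Since $K\subset\operatorname{spec}X$, they also lie in a hole of the spectrum. This proves Theorem 1(b). ∎

For four unweighted unitaries and $p=0$, one may take $\lambda=0.999$ and $s=0.95$. Then $q_1<0.531$ and $q_2+q_3+q_4<0.440$, and the resulting point of the hole is $z\approx-2.19$.

## IV. Free Additive Unitary Diffusion with Drift

### A. Solution below the Critical Drift

Let $X=U_1+\dots+U_M$ with identically distributed summands, and let $|m|<1-2/M$. This forces $M\ge3$. All summands share the same functions $R$, $\kappa$ and $q$, and $\Sigma=Mq$.

The set $E$ is the image of $\{|\Omega|>1,\ \kappa\le1/(M-1)\}\cup\{\infty\}$. On the latter set, (5) gives
$$|\Omega|\ge\sqrt{(M-1)(1-|m|^2)}-|m|>1,$$
where the strict inequality is equivalent to $|m|<1-2/M$. So $E$ is compact. By (6),
$$L\ \Omega\cdot\nabla_\Omega q\le-2q\,|\Omega|\,(|\Omega|-|R|)<0,$$
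so $\Sigma$ has no critical point in $E\setminus\{0\}$. Proposition 3 gives Theorem 2(a). ∎

On $\bar S$ we have $q=1/M$ and $z=F+MR$. Substituting into (3) gives
$$|a|^2+b^2=\frac{M-1}{M^2-|z|^2}.$$
This is the simplification that appears for CUE summands in [1]. In the present range of $m$ it holds for every law. Setting $b=0$ shows that the boundary values of $G$ on the borderline satisfy $|G(z)|^2=(M-1)/(M^2-|z|^2)$.

### B. Counterexample above the Critical Drift

After a rotation we may assume $1-2/M<m<1$. Give every summand the law $\nu_{m,\lambda}$, and take all $\omega_i=-s$. Since $M(1-m)/2<1$, (11) lets us choose $s$ and $\lambda$ with $Mq<1$. By Lemma 1, the point $z_0=1/g+MR$ is outside the spectrum, and $G(z_0)=g\ne0$.

On the unbounded component $O$ of $\mathbb C\setminus K$, define the meromorphic functions
$$R(z)=\frac{z-1/G(z)}M,\qquad \omega(z)=R(z)+\frac1{G(z)}.$$
By Lemma 1 and (9), the function $\omega(R-m)-\lambda(mR-1)$ vanishes for large real $z$, hence on all of $O$. If $z_0$ belonged to $O$, then by (9) and (10) the value of this function at $z_0$ would be
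$$\Big(\frac1\lambda-\lambda\Big)(mR-1)=-\frac{(1-\lambda^2)(1-m^2)\,s}{m+\lambda s}\ne0 .$$
So $z_0$ lies in a hole of $K$, and hence in a hole of the spectrum. This proves Theorem 2(b). ∎

## V. Summary and Prospects

We have found how far the absence of holes in the CUE models of [1] survives a change of the unitary laws. For zero drift, the two CUE summands must be replaced by five summands, and the transition point $p=1$ by the bound $p=\sqrt2$. Neither number can be lowered. For identically distributed summands of drift $m$, the critical number of steps is $2/(1-|m|)$.

The cases $\Xi=1$ and $|m|=1-2/M$ are not decided here, because the set $E$ may then reach the end of a principal branch. The first equality never occurs for unweighted sums with $p=0$, so the answer "five" is complete.

We have also not counted the holes that can occur on the other side of the thresholds. A common generalization of the two theorems, with unequal weights and unequal drifts, would need a version of Lemma 4 based on (5) with $m\ne0$.
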